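# The Critical Penalty of Noisy Distributed ADMM on Every Network, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Majzoobi and Lahouti showed that distributed ADMM converges linearly when the error in its primal update is at most the distance to the optimum. Their theorem needs a penalty $c=O(m/d_{\max})$, where $m$ is the strong convexity modulus and $d_{\max}$ is the maximum degree. We determine how far this condition can be relaxed, for worst-case errors and with no restriction on the smoothness constant. Every connected network has an explicit parameter $\Lambda$ such that ADMM converges linearly if $c<m/\Lambda$ and, in dimension at least three, can diverge exponentially if $c\ge 50m/\Lambda$. The critical penalty is of order $m$ on all planar networks and equals $m/(2\sqrt d)$ on $d$-regular ones. The divergent examples cannot always be quadratic: on some networks with $N$ nodes, all quadratic objectives tolerate a penalty $\Omega(N^{1/5})$ times the critical one.

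## I. INTRODUCTION

Networks of sensors or processors often have to fit one model to data that no single node can see. This leads to the consensus problem

$$\min_{y\in\mathbb R^n}\ \sum_{i=1}^N f_i(y), \tag{1}$$

where only node $i$ knows $f_i$. The Alternating Direction Method of Multipliers (ADMM) [1] solves (1) through exchanges between neighbors. For smooth, strongly convex objectives it converges linearly for every penalty $c>0$ [2]. The influence of the topology on its rate is studied in [3], [4].

In the presence of errors, the penalty also affects stability. Majzoobi and Lahouti [5] proved linear convergence under errors bounded by the distance to the optimum, provided that $c\le m/\lambda_{\max}(Q)$. Here $Q$ is the signless Laplacian, so a single node of high degree forces a small penalty on the whole network. Other work treats random node errors [6], quantization [7] and unreliable agents [8], where $\lambda_{\max}(Q)$ appears again. Relative error criteria have also been analyzed for a decentralized augmented Lagrangian method [9] and for gradient methods [10], [11]. For the error model of [5], we know of no earlier necessary condition on $c$, and of no sufficient condition that is free of the maximum degree.

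In this work, we find the largest safe penalty within a factor of 50 on every connected network, for $n\ge3$ and arbitrary smoothness constants. For the one-step contraction asserted in [5], we find the threshold exactly. The obstruction is a dense, weakly attached set of nodes. Errors can sustain an oscillation on such a set, although the oscillation alone may be too small to make those errors admissible. We construct convex objectives that convert the oscillation into a steady force. The multipliers spread this force over the network, and the resulting displacement makes the errors admissible.

Several ingredients come from earlier work. The energy identity below is that of [2], [5]. Stability on quadratics is known not to imply stability on convex functions for the heavy-ball method [12], and the counterexamples of [13] use rotating trajectories and squared distances to convex sets. Lemma 2 replaces a soft potential by a hard obstacle, in the spirit of [14], using the ground state representation [15]. Lemma 1 uses standard level-set arguments [16], [17].

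## II. PRELIMINARIES

Let $(\mathcal V,\mathcal E)$ be a connected graph with $N\ge2$ nodes, degree matrix $D=\mathrm{diag}(d_i)$, Laplacian $L$, and $Q=2D-L$. These matrices act coordinatewise on stacked vectors $x=(x_1,\dots,x_N)$. Put

$$\ell(x)=\sum_{ij\in\mathcal E}\|x_i-x_j\|^2,\qquad \|x\|_+^2=\frac12\sum_{ij\in\mathcal E}\|x_i+x_j\|^2,\qquad \|x\|_D^2=\sum_i d_i\|x_i\|^2 .$$

These are the quadratic forms of $L$, $Q/2$ and $D$. Note that $\|x\|_+\le\|x\|_D$.

Each $f_i$ is $m$-strongly convex and has an $M$-Lipschitz gradient for some finite $M$. With $f(x)=\sum_i f_i(x_i)$, the noisy iteration [5, Eq. (8)] reads

$$\nabla f(x^{k+1})+\alpha^{k+1}+cQ(x^{k+1}-x^k)=cQe^k,\qquad \alpha^{k+1}=\alpha^k+cLx^{k+1}. \tag{2}$$

The initial state is arbitrary subject to $\sum_i\alpha_i^0=0$. Let $x^\star$ stack $N$ copies of the solution of (1), and let $\alpha^\star=-\nabla f(x^\star)$. Given $\rho>0$, a solution of (2) is *admissible* if

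$$\|e^k\|_+\le\rho\,\|x^{k+1}-x^\star\|\quad\text{for all }k. \tag{3}$$

For $\rho=1$ this is the error hypothesis of [5, Theorem 1]. The quantity contracted in that theorem is

$$V^k=c\|x^k-x^\star\|_+^2+\frac1{2c}(\alpha^k-\alpha^\star)^TL^\dagger(\alpha^k-\alpha^\star).$$

The *critical penalty* $c_*$ is the infimum of the penalties for which some admissible solution, for some objectives as above, fails to converge to $x^\star$. We will compare it with

$$\Lambda=\max_{x\in\mathbb R^N,\ \|x\|=1}\Big\{2\rho\|x\|_+-\tfrac12\ell(x)\Big\}. \tag{4}$$

Replacing each $x_i$ by $\|x_i\|$ preserves $\|x\|$, does not decrease $\|x\|_+$, and does not increase $\ell(x)$. Hence (4) has a nonnegative maximizer, and its value is unchanged if the $x_i$ are vectors.

Let $\bar d$ be the average degree, and let $d_*$ be the largest average degree of a subgraph. For nonempty $S\subseteq\mathcal V$, let $\partial S$ be the set of edges leaving $S$, and put

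$$\mathrm{vol}\,S=\sum_{i\in S}d_i,\qquad d(S)=\frac{\mathrm{vol}\,S}{|S|},\qquad \Phi(S)=\frac{|\partial S|}{\mathrm{vol}\,S}.$$

**Lemma 1.** For all $x$,

$$\|x\|_+\le\sqrt{d_*}\,\|x\|+\sqrt{\ell(x)/2}. \tag{5}$$

Moreover, with the convention $1/0=\infty$,

$$2\rho\sqrt{\bar d}\le\Lambda\le\min\big\{2\rho\sqrt{d_{\max}},\ 2\rho\sqrt{d_*}+\rho^2\big\}, \tag{6}$$

$$\max_S\min\Big\{\rho\sqrt{\tfrac{d(S)}2},\ \frac{\rho^2}{\Phi(S)}\Big\}\le\Lambda\le\max_S\min\Big\{\rho\sqrt{8d(S)},\ \frac{16\rho^2}{\Phi(S)^2}\Big\}. \tag{7}$$

*Proof.* It suffices to consider scalar $x\ge0$. Let $S_t=\{i:x_i^2>t\}$. This set spans at most $d_*|S_t|/2$ edges, so integration over $t$ gives $\sum_{ij\in\mathcal E}\min(x_i,x_j)^2\le d_*\|x\|^2/2$. Since $x_i+x_j=2\min(x_i,x_j)+|x_i-x_j|$, the triangle inequality gives (5).

A constant vector gives the lower bound in (6). The upper bounds follow from $\|x\|_+\le\|x\|_D$, and from (5) with $2\rho s-s^2\le\rho^2$.

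For the lower bound in (7), let $s=\min\{\sqrt{d(S)},\sqrt2\rho/\Phi(S)\}$. Add a nonnegative constant to $s\mathbf 1_S/\sqrt{\mathrm{vol}\,S}$ to obtain a unit vector $x$. Then $\|x\|_+\ge s/\sqrt2$ and $\ell(x)=s^2\Phi(S)$, so $\Lambda\ge\rho s/\sqrt2$.

For the upper bound, take a maximizer $x\ge0$ and put $v=\|x\|_D^2$, $\ell=\ell(x)$. Then $\Lambda\le\min\{2\rho\sqrt v,\,2\rho^2v/\ell\}$. If $\ell=0$, use $S=\mathcal V$. Otherwise, we have

$$\int|S_t|\,dt=1,\qquad\int\mathrm{vol}\,S_t\,dt=v,\qquad\int|\partial S_t|\,dt=\sum_{ij\in\mathcal E}|x_i^2-x_j^2|\le\sqrt{2v\ell}.$$

Some nonempty level set therefore satisfies $v|S|+\sqrt{v/(2\ell)}\,|\partial S|\le2\,\mathrm{vol}\,S$. It has $d(S)\ge v/2$ and $\Phi(S)^2\le8\ell/v$. □

In the constructions we divide $f$ and $\alpha$ by $c$. The penalty then becomes $1$ and the modulus becomes

$$\tau=m/c.$$

We identify $\mathbb R^2$ with $\mathbb C$ and write $\iota=\sqrt{-1}$. Let $\zeta\ne0,1$ and $w=1-1/\zeta$. If $\xi,g,e\in\mathbb C^N$ satisfy

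$$g+(wQ+w^{-1}L)\xi=Qe, \tag{8}$$

then $x^k=\zeta^k\xi$, $\alpha^k=\zeta^kL\xi/w$ and $e^k=\zeta^{k+1}e$ solve (2), provided that $\nabla f(x^k)=\zeta^kg$. We have $|\zeta|>1$ exactly when $\operatorname{Re}w^{-1}>1/2$. On the unit circle, $\operatorname{Re}w^{-1}=1/2$ and $\operatorname{Re}w=|w|^2/2$. Unused coordinates are set to zero.

## III. CONVERGENCE AND DIVERGENCE OF NOISY ADMM

We begin with the threshold for contraction of $V^k$. Let $1/\chi$ be the smallest positive eigenvalue of $D^{-1/2}LD^{-1/2}$.

**Theorem 1.** (a) Suppose that $\varepsilon=1-c\Lambda/m>0$. Then every admissible solution satisfies

$$V^{k+1}\le\frac{V^k}{1+\delta},\qquad\|x^{k+1}-x^\star\|^2\le\frac{V^k}{\varepsilon m},$$

where

$$\frac1\delta=4+6\chi+\frac1\varepsilon\Big[\frac{3\chi M}{2c}+\frac cm\big(4d_*+(16+6\chi)\rho^2\big)\Big].$$

(b) Suppose that $c\Lambda>m$ and $n\ge2$. Then $V^k$ increases in some admissible step, for some quadratic objectives. If the gradients may be replaced by $m$-strongly monotone linear maps, some admissible solution diverges.

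*Proof.* (a) Put $x=x^{k+1}-x^\star$, $v=x^{k+1}-x^k$, $a=\alpha^{k+1}-\alpha^\star$ and $g=\nabla f(x^{k+1})-\nabla f(x^\star)$. By (2), $a=cQ(e^k-v)-g$ and $\sum_ia_i=0$. Expanding $V^k$ gives

$$V^k-V^{k+1}=\langle g,x\rangle+\tfrac c2\ell(x)-c\langle x,Qe^k\rangle+c\|v\|_+^2. \tag{9}$$

By (3), the right side is at least $W+c\|v\|_+^2$, where

$$W=\langle g,x\rangle+\tfrac c2\ell(x)-2c\rho\|x\|_+\|x\|\ \ge\ \varepsilon\langle g,x\rangle\ \ge\ \varepsilon m\|x\|^2. \tag{10}$$

The inequalities use (4) and strong convexity. This proves the bound on $\|x\|$.

By (5) and the definition of $W$,

$$c\|x\|_+^2\le2cd_*\|x\|^2+c\ell(x)\le2cd_*\|x\|^2+2W+4c\rho\|x\|_+\|x\|.$$

Young's inequality then gives $c\|x\|_+^2\le4W+c(4d_*+16\rho^2)\|x\|^2$.

For the multiplier we use three inequalities: $a^TL^\dagger a\le\chi a^TD^{-1}a$, $QD^{-1}Q\preceq2Q$, and $\|g\|^2\le M\langle g,x\rangle$. They yield

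$$\frac1{2c}a^TL^\dagger a\le\chi\Big(\frac{3M}{2c}\langle g,x\rangle+6c\rho^2\|x\|^2+6c\|v\|_+^2\Big).$$

Adding the two bounds and applying (10), we obtain $\delta V^{k+1}\le W+c\|v\|_+^2\le V^k-V^{k+1}$.

(b) Since $\Lambda>\tau$, there are a unit vector $\psi$ with positive entries and a multiple $e$ of $\psi$ such that

$$\|e\|_+<\rho,\qquad s:=\psi^T(Qe-\tfrac12L\psi)>\tau.$$

The numbers $\psi_i(Qe-\frac12L\psi)_i-s\psi_i^2$ sum to zero. By connectivity, they equal $\sum_{j\sim i}\psi_i\psi_j(u_i-u_j)$ for some $u\in\mathbb R^N$. For $\eta>0$, put

$$\xi_i=\psi_i(1+\iota\eta u_i),\qquad w^{-1}=\tfrac12+\eta-\iota/\eta,$$

and define $g$ by (8). Then $|\zeta|>1$ and $\operatorname{Im}\big(\bar\xi_i(L\xi)_i\big)=\eta\sum_{j\sim i}\psi_i\psi_j(u_i-u_j)$. Hence $\operatorname{Re}(\bar\xi_ig_i)\to s\psi_i^2$ as $\eta\to0$.

For small $\eta$ we thus have $\|e\|_+<\rho\|\xi\|$ and $\operatorname{Re}(g_i/\xi_i)>\tau$. Multiplication by $g_i/\xi_i$ is $\tau$-strongly monotone, so (8) gives the divergent solution.

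Finally, put $p_i=g_i-\tau\xi_i$, so that $\langle p_i,\xi_i\rangle>0$. The quadratic

$$f_i(y)=\frac\tau2\|y\|^2+\frac{\langle p_i,y\rangle^2}{2\langle p_i,\xi_i\rangle} \tag{11}$$

has gradient $g_i$ at $\xi_i$ and is minimized at $0$. The step from $\xi/\zeta$ to $\xi$ is therefore valid for these objectives, and it multiplies $V$ by $|\zeta|^2$. □

Theorem 1 leaves open whether a different Lyapunov function, exploiting convexity beyond monotonicity, could allow a much larger penalty. Our main result excludes this on every network.

**Theorem 2.** Let $n\ge3$, and suppose that $c\ge50m/\Lambda$ or $c>m/(2\rho\sqrt{\bar d})$. Then there are objectives

$$f_i(y)=\frac m2\|y\|^2+\frac{K_i}2\operatorname{dist}^2(y,\mathcal C_i), \tag{12}$$

with constants $K_i\ge0$ and closed convex cones $\mathcal C_i$, for which an admissible solution diverges exponentially. The solution can start arbitrarily close to $(x^\star,\alpha^\star)$.

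The functions (12) are $m$-strongly convex with $(m+K_i)$-Lipschitz gradients, and they give $x^\star=\alpha^\star=0$. The proof uses two lemmas, both stated in terms of

$$\nu=\min_{x\ne0}\frac{\ell(x)+\tau\|x\|^2}{\|x\|_D^2}. \tag{13}$$

The first selects the set on which the iterates will oscillate. A subscript $S$ denotes a principal submatrix.

**Lemma 2.** There are a nonempty set $S\subseteq\mathcal V$, a number $\mu\in[0,1]$ and a real vector $\varphi$ supported on $S$ such that

$$L_S\varphi=\mu D_S\varphi,\qquad\|\varphi\|_D=1,\qquad\mu+\tau\|\varphi\|^2\le12\nu.$$

*Proof.* For real vectors $p,v$ and their entrywise product, expanding each edge term gives

$$\ell(pv)=\sum_{ij\in\mathcal E}p_ip_j(v_i-v_j)^2+\sum_iv_i^2p_i(Lp)_i. \tag{14}$$

Let $h$ solve $(L+\tau I+3\nu D)h=3\nu D\mathbf 1$. The matrix has an entrywise positive inverse and maps $\mathbf 1-h$ to $\tau\mathbf 1$. Hence $0<h_i<1$. Define $S=\{i:h_i>1/2\}$.

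Let $\psi$ attain (13), with $\|\psi\|_D=1$. Put $v=\psi/h$, $t_i=1/h_i-1$ and $T=\sum_id_i\psi_i^2t_i$. Identity (14) with $p=h$ gives

$$\nu=\sum_{ij\in\mathcal E}h_ih_j(v_i-v_j)^2+3\nu T. \tag{15}$$

In particular, $T\le1/3$.

Now take $p=(h-\frac12)_+$ and $y=pv$. Then $y_i=\frac12\psi_i(1-t_i)_+$, which vanishes outside $S$. Jensen's inequality gives $\|y\|_D^2\ge(1-T)^2/4\ge1/9$, so $S$ is nonempty. We have $p\le h/2$, and $(Lp)_i\le(Lh)_i\le3\nu d_i(1-h_i)$ for $i\in S$. Thus (14) and (15) give

$$\ell(y)\le\frac14\sum_{ij\in\mathcal E}h_ih_j(v_i-v_j)^2+\frac32\nu T\le\frac\nu2.$$

Let $(\mu,\varphi)$ be the lowest eigenpair of $L_S\varphi=\mu D_S\varphi$, with $\|\varphi\|_D=1$. Testing with $y$ gives $\mu\le9\nu/2$, and testing with a single node gives $\mu\le1$.

Finally, $(L+3\nu D)(\mathbf 1-h)=\tau h$. Identity (14) with $p=\mathbf 1-h$ and $v=\varphi/p$ gives

$$\mu+3\nu\ge\tau\sum_{i\in S}\frac{h_i}{1-h_i}\varphi_i^2\ge\tau\|\varphi\|^2.$$

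Hence $\mu+\tau\|\varphi\|^2\le2\mu+3\nu\le12\nu$. □

**Lemma 3.** Let $n\ge3$ and

$$0<\gamma<\max\big\{2\sqrt{\bar d}/\tau,\ (24\tau\nu)^{-1/2}\big\}.$$

For every $r\ge1$ sufficiently close to $1$, there are objectives (12) and a solution of (2) such that $\|x^k\|$ and $\|e^k\|_+$ are positive constant multiples of $r^k$, and $\|x^{k+1}\|\ge\gamma\|e^k\|_+$.

*Proof.* Write $\mathbb R^3=\mathbb C\times\mathbb R$, and call the two components planar and axial. For $r>1$, put

$$R_r=(\tau I+w_rQ+w_r^{-1}L)^{-1},\qquad w_r=1-1/r.$$

As $r\downarrow1$, this matrix tends to $R_1:=\mathbf 1\mathbf 1^T/(\tau N)$.

For $F,e\in\mathbb R^N$, put $a=R_r(F+Qe)$. The sequence $r^ka$ solves the axial part of (2), with errors $r^{k+1}e$, whenever the axial gradients equal $r^k(\tau a-F)$. For $r>1$ this is (8). For $r=1$, use the constant multiplier $F+Qe-\tau a$, whose entries sum to zero.

If $\gamma<2\sqrt{\bar d}/\tau$, take $K_i=0$, $F=0$, $e=\mathbf 1$ and no planar component. Then $\|a\|/\|e\|_+\to2\sqrt{\bar d}/\tau$ as $r\downarrow1$, which proves the lemma in this case.

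Otherwise $2\sqrt{\bar d}/\tau\le\gamma<(24\tau\nu)^{-1/2}$. Take $S,\mu,\varphi$ from Lemma 2. If $\mu=0$, then $\varphi$ is constant and $\tau/\bar d\le12\nu$, contradicting these bounds on $\gamma$. So $\mu>0$.

*Step 1: an oscillation on $S$.* Choose $\zeta$ on the unit circle with $|w|^2=\mu/(2-\mu)$. Since $Q_S\varphi=(2-\mu)D_S\varphi$,

$$(wQ_S+w^{-1}L_S)\varphi=(2-\mu)(w+\bar w)D_S\varphi=\mu D_S\varphi.$$

Put $b=\mu+\tau\|\varphi\|^2$ and write

$$\tau I+bD_S+wQ_S+w^{-1}L_S=A+\iota B,$$

with $A,B$ real symmetric. Then $A\succ0$, $B\varphi=0$ and $\varphi^TA\varphi=2b$.

Let $\xi_S=(A+\iota B)^{-1}Q_S\varphi$. Pairing its defining equation with $\varphi$ gives $\varphi^TA\xi_S=2-\mu$. Pairing it with $\xi_S$, and using Cauchy–Schwarz twice, gives

$$\frac{(2-\mu)^2}{2b}\le\xi_S^HA\xi_S\le(2-\mu)\|\xi_S\|_D.$$

Since $\|\varphi\|_+^2=(2-\mu)/2$, $\mu\le1$ and $b\le12\nu$, we obtain

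$$b\|\xi_S\|_D^2\ge\frac{(2-\mu)^2}{4b}\ge\frac{\|\varphi\|_+^2}{24\nu}>\tau\gamma^2\|\varphi\|_+^2.$$

Set $\kappa_i=bd_i$ on $S$ and $\kappa_i=\kappa$ outside $S$, and define

$$\xi=\big(\tau I+\operatorname{diag}(\kappa_i)+wQ+w^{-1}L\big)^{-1}Q\varphi. \tag{16}$$

By the Schur complement formula, the restriction of $\xi$ to $S$ tends to $\xi_S$ as $\kappa\to\infty$. Fix a finite $\kappa>0$ for which

$$P:=\sum_i\kappa_i|\xi_i|^2>\tau\gamma^2\|\varphi\|_+^2.$$

*Step 2: an axial displacement.* Choose $a_0>0$ with $\gamma^2\|\varphi\|_+^2<Na_0^2<P/\tau$, and put

$$F_i=\frac{\tau Na_0}{P}\,\kappa_i|\xi_i|^2.$$

Then $R_1F=a_0\mathbf 1$. Keep $F$ and the $\kappa_i$ fixed, replace $\zeta$ by $r\zeta$ in (16), and let $a=R_rF$. The following strict inequalities hold at $r=1$, and hence for $r$ near $1$:

$$\|a\|>\gamma\|\varphi\|_+,\qquad 0<F_ia_i<\kappa_i|\xi_i|^2\quad\text{whenever }F_i>0. \tag{17}$$

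*Step 3: convex objectives coupling the two components.* We need the second term of (12) to have gradient $p=(\kappa_i\xi_i,-F_i)$ at $y=(\xi_i,a_i)$.

If $F_i=0$, take $\mathcal C_i=\{0\}\times\mathbb R$ and $K_i=\kappa_i$. If $F_i>0$, then $\langle p,y\rangle>0$ by (17), and we take

$$\mathcal C_i=\{(z,t):\kappa_i|\xi_i|\,|z|\le F_it\},\qquad K_i=\|p\|^2/\langle p,y\rangle.$$

The vector $p$ lies in the polar cone of $\mathcal C_i$. The vector $p'=(F_i\xi_i/|\xi_i|,\ \kappa_i|\xi_i|)$ lies in $\mathcal C_i$ and is orthogonal to $p$. The point $y$ lies in their span and has positive inner product with both. Consequently,

$$y-\operatorname{proj}_{\mathcal C_i}y=\frac{\langle p,y\rangle}{\|p\|^2}\,p,$$

and the gradient $K_i(y-\operatorname{proj}_{\mathcal C_i}y)$ equals $p$.

These gradient maps commute with planar rotations and positive scalings. Therefore

$$x^k=\big((r\zeta)^k\xi,\ r^ka\big),\qquad e^k=\big((r\zeta)^{k+1}\varphi,\ 0\big)$$

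solve (2), with the multipliers described above. The planar part follows from (8) and (16), and the axial part from $a=R_rF$. The first inequality in (17) completes the proof. □

*Proof of Theorem 2.* It suffices to check that Lemma 3 applies with $\gamma=1/\rho$. We may then take $r>1$ and scale the solution as we wish.

If $c>m/(2\rho\sqrt{\bar d})$, this is immediate. If $\tau\le\Lambda/50$, let $x$ attain (4) and put $\ell=\ell(x)$. The arithmetic–geometric mean inequality gives

$$4\rho^2\|x\|_D^2\ge\Big(\Lambda+\frac\ell2\Big)^2\ge(2\Lambda-\tau)(\ell+\tau)\ge99\tau(\ell+\tau).$$

Thus $24\tau\nu\le\frac{96}{99}\rho^2<\rho^2$. □

**Corollary 1.** For $n\ge3$, every connected network satisfies

$$\frac m\Lambda\le c_*\le\min\Big\{\frac{50m}\Lambda,\ \frac m{2\rho\sqrt{\bar d}}\Big\}.$$

On a $d$-regular network, $c_*=m/(2\rho\sqrt d)$. On a planar network with $\rho=1$, we have $m/6\le c_*\le m/2$.

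*Proof.* Combine Theorems 1 and 2 with (6). Planar graphs have $d_*<6$. □

The construction also determines how much ADMM amplifies errors of bounded size. Define

$$\Gamma=\max_{x\ne0}\frac{2\|x\|\,\|x\|_+}{\tau\|x\|^2+\ell(x)/2}.$$

As with (4), the value is the same for scalar and vector entries.

**Corollary 2.** Let $c,\sigma>0$. If $\|e^k\|_+\le\sigma$ for all $k$, then

$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\|x^k-x^\star\|^2\le\Gamma^2\sigma^2.$$

For $n\ge3$, some objectives (12) have a solution with $\|e^k\|_+=\sigma$ and $\|x^k-x^\star\|\ge\Gamma\sigma/10$ for all $k$.

*Proof.* At each node, concatenate the first $T$ deviations from $x^\star$ and divide by $\sqrt T$. Call the result $X$, and put $J=\tau\|X\|^2+\ell(X)/2$. We may assume $X\ne0$. Summing (9) gives

$$J\le\frac{V^0}{cT}+2\sigma\|X\|_+\le\frac{V^0}{cT}+\frac{\sigma\Gamma J}{\|X\|}.$$

Hence $\|X\|\le\Gamma\sigma+V^0/(mT\|X\|)$, which proves the upper bound.

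For every $x$,

$$\big(\tau\|x\|^2+\ell(x)/2\big)^2\ge\tau\|x\|^2\big(\tau\|x\|^2+\ell(x)\big)\ge\tau\nu\|x\|^2\|x\|_+^2.$$

Thus $\Gamma/10\le(25\tau\nu)^{-1/2}$. Apply Lemma 3 with $\gamma=\Gamma/10$ and $r=1$, and rescale. □

**Remark 1.** By (6) and (7), high degrees alone do not force a small penalty. For fixed $\rho$, the parameter $\Lambda$ is large exactly when some set has both a large average degree and a small fraction of outgoing edges.

**Remark 2.** As in [5], the multiplier update in (2) is exact. If it also used the noisy messages, no penalty would be safe for all $M$ when $n\ge2$. To see this, normalize $c=1$, and take orthonormal vectors $u,v$ and signs $s_i$ that are not all equal. Put $x_i=v+\eta s_iu$ and $e_i=-\eta s_iu$, so that $L(x+e)=0$. Use (11) with $\xi_i=x_i$ and $p_i=t_is_iu-\tau v$, where $t_i>\tau/\eta$. Because both signs occur, the $t_i$ can be chosen to make $\alpha=Qe-\nabla f(x)$ sum to zero. Then $(x,\alpha)$ is a nonoptimal fixed point, and it satisfies (3) for small $\eta>0$.

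## IV. EXAMPLES

Throughout this section $\rho=1$, as in [5].

*Stars.* A star with $N\ge3$ nodes has $d_*<2$ and $\chi=1$. Theorem 1 with $c=m/5$ gives $\delta=\Omega(m/M)$, independently of $N$. The condition of [5] requires $c\le m/N$, and this costs a factor of order $N$ in speed. Indeed, take $f_i(y)=m\|y\|^2/2$ and no errors. For the difference of two leaf indicators, (8) becomes $\tau+w+w^{-1}=0$. When $\tau\ge N$, it has a solution with $1-2/N\le\zeta<1$.

*Cliques.* Attach a clique of $\lfloor\sqrt N\rfloor$ nodes by one edge to a path on the remaining nodes. The average degree is bounded, but (6) and (7) give $\Lambda=\Theta(N^{1/4})$. In contrast, attach $p$ leaves to each node of a $p$-clique. Then $d_*\ge p-1$, but $\|x\|_D^2\le4\ell(x)+5\|x\|^2$, and so $\Lambda\le9$. Thus neither $\bar d$ nor $d_*$ determines the critical penalty.

Our last example shows that Theorem 2 needs nonquadratic objectives. For an integer $p\ge16$, take a clique $\mathcal K$ of $p^2$ nodes and a set $\mathcal U$ of $16p$ hubs. Join each hub to all of $\mathcal K$ and to $p^4$ leaves of its own. The network has $N\le17p^5$ nodes.

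**Theorem 3.** On this network, with $\rho=1$, we have $c_*\le800m/p=O(mN^{-1/5})$ for $n\ge3$. Nevertheless, if $c\le m/400$, every admissible solution converges linearly for all $m$-strongly convex quadratic objectives, in any dimension.

*Proof.* Taking $S=\mathcal K$ in (7) gives $\Lambda\ge p/16$. Theorem 2 then gives the first claim.

For the second, let $H\succeq\tau I$ be the normalized Hessian of $f$, where $\tau\ge400$. For $|\zeta|=1$, $\zeta\ne1$, put $Z=H+wQ+w^{-1}L$. We claim that

$$\|Z^{-1}Qe\|\le0.96\,\|e\|_+. \tag{18}$$

Normalize $\|e\|_+=1$, so that $|y^HQe|\le2\|y\|_D$ for all $y$. Degrees in $\mathcal K$ are at most $2p^2$. Hence

$$\|(Qe)_{\mathcal K}\|\le\sqrt8\,p,\qquad Q_{\mathcal K}\preceq4p^2I,\qquad L_{\mathcal K}\succeq16pI.$$

The real part of $Z_{\mathcal K}$ dominates $L_{\mathcal K}/2$, so $\|Z_{\mathcal K}^{-1}\|\le1/(8p)$. Its imaginary part is

$$-\frac{\operatorname{Im}w}{|w|^2}\big(L_{\mathcal K}-|w|^2Q_{\mathcal K}\big).$$

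If $|w|^2\le2/p$, then $|\operatorname{Im}w|\ge|w|/2$, so $\|Z_{\mathcal K}^{-1}\|\le|w|/(4p)$, while $|w-w^{-1}|\le2/|w|$. Otherwise $|w-w^{-1}|\le2\sqrt p$. In both cases,

$$|w-w^{-1}|\,\|Z_{\mathcal K}^{-1}\|\le\frac1{4\sqrt p}.$$

The block $Z_{\mathcal{UK}}$ is $w-w^{-1}$ times an all-ones matrix of norm $4p^{3/2}$. Therefore $\|Z_{\mathcal{UK}}Z_{\mathcal K}^{-1}\|\le p$.

Write $Z^{-1}Qe=x'+y$, where $x'=Z_{\mathcal K}^{-1}(Qe)_{\mathcal K}$ is supported on $\mathcal K$. Then $\|x'\|\le1/\sqrt8$, and $Zy$ vanishes on $\mathcal K$. With $J=\tau\|y\|^2+\ell(y)/2$, we get

$$J\le\operatorname{Re}y^HZy\le2\|y_{\mathcal V\setminus\mathcal K}\|_D+\sqrt8\,p^2\|y_{\mathcal U}\|.$$

Comparing each hub with its leaves gives $p^4\|y_{\mathcal U}\|^2\le2\ell(y)+2\|y\|^2\le4J$. It follows that $\|y_{\mathcal V\setminus\mathcal K}\|_D^2\le2p^4\|y_{\mathcal U}\|^2+\|y\|^2\le9J$. Thus $\sqrt J\le6+2\sqrt8<12$ and $\|y\|\le0.6$, which proves (18).

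By Theorem 1(a), applied with a sufficiently small error level, the error-free linear system with state $(Qx,\alpha)$ is exponentially stable. Its transfer function from $e^k$ to $x^{k+1}-x^\star$ is $Z^{-1}Q$. By (18) and continuity, its gain is at most $0.98$ on some circle of radius $r<1$ enclosing the spectrum of the system. Parseval's identity, causality and (3) now give

$$X_T\le C+0.98\,X_T,\qquad X_T^2:=\sum_{k=0}^Tr^{-2k}\|x^{k+1}-x^\star\|^2,$$

with $C$ independent of $T$. Hence $\|x^k-x^\star\|=O(r^k)$. □

## V. CONCLUSIONS

The penalty condition of [5] can be relaxed to $c<m/\Lambda$. This threshold is exact for one-step contraction when $n\ge2$. When $n\ge3$, no convergence guarantee that is uniform in the smoothness constant can improve it by more than a factor of 50 on any connected network. Tests on quadratic objectives can overestimate the safe penalty by a power of the network size. Our counterexamples use deterministic errors, and their smoothness constants depend on the network and the penalty. For general irregular networks, the exact value of $c_*$ remains open, as do the thresholds for $n\le2$ and for a prescribed ratio $M/m$.
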